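# Generic Sharp Efficiency for Vector Equilibrium Problems on Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

Sharp efficiency is called generic if, for every smooth vector equilibrium problem on a closed set and a dense $G_\delta$ set of linear perturbations, the local sharp efficient solutions are norm dense in the local efficient solutions. Let the decision space $X$ be separable. It is proved that sharp efficiency is generic for criteria in $\mathcal C[0,1]$, ordered by any normal cone, if and only if $X$ contains no copy of $\ell_1$. It is generic for some separable ordered criterion space if and only if $X$ contains no complemented copy of $\ell_1$. When $X^*$ is separable, an exact test is obtained for every separable ordered criterion space. For $X=\ell_2$ and $L^p[0,1]$ with its usual order, $1\le p<\infty$, the test gives genericity exactly when $p\ne2$. Applications to vector optimization problems and vector variational inequalities are given.

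## 1. Introduction

Let $X$ and $Y$ be nonzero separable real Banach spaces, and let $\mathbb L(X,Y)$ be the space of bounded linear operators between them. Suppose that $Y$ is ordered by a closed convex pointed cone $C\neq\{0\}$. Given a nonempty closed set $S\subset X$ and a bifunction $F:X\times X\to Y$, the vector equilibrium problem (VEP) is to

$$\text{find }\hat x\in S\text{ such that }F(\hat x,x)\notin -C\setminus\{0\}\quad\forall x\in S.\tag{1}$$

Such a point is an *efficient solution*. Following Li, Wang, Xu, and Wang [1], we call $\hat x\in S$ a *sharp efficient solution* with modulus $\eta>0$ if

$$d(F(\hat x,x),-C)\ge\eta\|x-\hat x\|\quad\forall x\in S.\tag{2}$$

The word *local* is added when (1) or (2) is required only for $x\in S$ near $\hat x$. For $P\in\mathbb L(X,Y)$, put $F^P(x,z):=F(x,z)+P(z-x)$.

**Definition 1.** (i) A bifunction $G$ is *smooth* if, for each $x\in S$, one has $G(x,x)=0$ and $G(x,\cdot)$ is strictly differentiable at $x$, and if this derivative $T(x)$ is norm continuous in $x\in S$. A bifunction is *composite* if it has the form
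$$F(x,z)=G(x,z)+g(z)-g(x),$$
where $G$ is smooth and $g:X\to Y$ is locally Lipschitz and $C$-convex.

(ii) (VEP) is *generically sharp* if, for all $P$ in a dense $G_\delta$ subset of $\mathbb L(X,Y)$, every local efficient solution for $F^P$ is a norm limit of local sharp efficient solutions for $F^P$.

(iii) The triple $(X,Y,C)$ has *property* (GS) if (VEP) is generically sharp for every nonempty closed $S$ and every smooth $F$.

*Remark 2.* The vector optimization problem (VOP), where $F(x,z)=f(z)-f(x)$, is smooth when $f$ is of class $C^1$. The vector variational inequality (VVI), where $F(x,z)=T(x)(z-x)$, is smooth when $T$ is continuous. Linear perturbations preserve both classes, and they preserve convexity and monotonicity.

Sharp efficiency for (VOP) goes back to Jiménez [2], and it is a standard hypothesis in stability theory [3]. Dual conditions for it, known as strong Fermat rules, were developed in [4, 5] and carried over to (VEP) in [1]. Scalar sharp minimizers have also been characterized by their invariance under linear perturbations [6]. These results test a given point. They do not say whether sharp solutions exist, or whether they represent the efficient set.

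Several earlier results bear on this question. In Chebyshev approximation from finite-dimensional subspaces, density of strong uniqueness was studied by Nürnberger and Singer [7]. Sharp efficiency for the identity objective is the super efficiency of Borwein and Zhuang [8], whose density theorems concern cones with a bounded base. Without such a base, even the Arrow–Barankin–Blackwell theorem can fail for weakly compact convex sets [9]. Stegall's principle [10] produces strong minima by linear perturbations, but it needs the Radon–Nikodým property. Vector variational principles and generic well-posedness theorems [11, 12] allow nonlinear perturbations and produce one well-behaved solution. To our knowledge, the Banach spaces on which sharp solutions generically fill out the efficient set have not been identified.

In this paper, we identify them, with no convexity or compactness assumption on $S$. The separable spaces $X$ fall into three classes (Theorem 16).

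1. If $X$ contains no copy of $\ell_1$, then (GS) holds whenever $Y$ contains a copy of $\mathcal C[0,1]$ and $C$ is normal.
2. If $X$ contains a copy of $\ell_1$ but no complemented one, then (GS) fails for $\mathcal C[0,1]$ with every cone, but holds for $\ell_1(\mathcal C[0,1])$ with its usual cone.
3. If $X$ contains a complemented copy of $\ell_1$, then (GS) fails for every separable $Y$ and every cone.

The positive assertions also hold for composite bifunctions. For separable $X^*$, we then characterize (GS) for an arbitrary pair $(Y,C)$ (Theorem 18). Finally, we derive a linear variational principle with a sharp conclusion, which needs no Radon–Nikodým property, and generic forms of the Arrow–Barankin–Blackwell theorem and of the strong Fermat rule of [1].

## 2. Notations and Preliminaries

A copy always means an isomorphic copy. We write $\mathbb B_Z$ for the closed unit ball of $Z$, $C^+$ for the dual cone of $C$, and $k\otimes x^*$ for the operator $u\mapsto\langle x^*,u\rangle k$. Put

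$$\Delta:=C^+\cap\mathbb B_{Y^*},\qquad \rho(y):=d(y,-C)=\max_{y^*\in\Delta}\langle y^*,y\rangle .\tag{3}$$

The function $\rho$ is sublinear, increasing, and 1-Lipschitz. If $(y_j^*)_{j\ge1}$ is $w^*$-dense in $\Delta$, then $y_0^*:=\sum_j2^{-j}y_j^*\in\Delta$ is *strictly positive*, that is, positive on $C\setminus\{0\}$. By Krein's theorem, $C$ is normal if and only if $C^+-C^+=Y^*$ [13, Chapter V].

The Clarke normal cone is denoted by $N_c(S,\hat x)$. The Fréchet normal cone $\widehat N(S,\hat x)$ consists of all $x^*$ with $\langle x^*,x-\hat x\rangle\le o(\|x-\hat x\|)$ for $x\in S$. The next two results can be found in [14, Theorems 2.26 and 2.33].

**Proposition 3** (Ekeland). *Let $\varphi$ be continuous and bounded below on $S$, let $\gamma>0$, and let $x_0\in S$ satisfy $\varphi(x_0)\le\inf_S\varphi+\tau$. Then some $x_1\in S$ with $\|x_1-x_0\|\le\tau/\gamma$ minimizes $\varphi+\gamma\|\cdot-x_1\|$ on $S$.*

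**Proposition 4** (Fabian). *Let $X^*$ be separable, and let $x_1$ be a local minimizer on $S$ of a continuous convex function $\varphi:X\to\mathbb R$. For each $\gamma>0$, there are $x_2\in X$ and $\hat x\in S$ within $\gamma$ of $x_1$ such that $0\in\partial\varphi(x_2)+\widehat N(S,\hat x)+\gamma\mathbb B_{X^*}$.*

We also use the following classical facts about separable Banach spaces.

**Proposition 5.** (i) (Rosenthal [15]) *If $X$ contains no copy of $\ell_1$, every bounded sequence in $X$ has a weakly Cauchy subsequence.*

(ii) (Pełczyński [16]) *If $X$ contains a copy of $\ell_1$, then $\mathcal C[0,1]$ is a quotient of $X$.*

(iii) (Bessaga and Pełczyński [17]) *If $X$ contains no complemented copy of $\ell_1$ and $\sum_n|\langle x_n^*,u\rangle|<\infty$ for all $u\in X$, then $\|x_n^*\|\to0$.*

(iv) (Kadets [18]) *If $X^*$ is separable, then it is homeomorphic to $X$.*

Let $D\subset[0,1]$ be the Cantor set. For a clopen set $U\subset D$, let $\mathcal J(Z,U)$ be the set of operators $J:Z\to\mathcal C(D)$ with $\|J\|\le1$ whose values vanish outside $U$. Every nonempty closed subset of $D$ is a retract of $D$, and every uncountable one maps continuously onto $\{0,1\}^{\mathbb N}$; see [19].

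**Proposition 6.** *Let $Z$ be a separable Banach space, let $K\subset U$ be closed, and let $\pi:K\to\{0,1\}^{\mathbb N}$ be a continuous surjection. There is $J\in\mathcal J(Z,U)$ such that, for each $v\in Z$, the function $Jv$ equals $\|v\|$ on some fibre of $\pi$.*

*Proof.* Take a retraction $r:D\to K$ and a continuous map $\omega$ of $\{0,1\}^{\mathbb N}$ onto the compact metrizable space $(\mathbb B_{Z^*},w^*)$. Set $Jv(t):=1_U(t)\langle\omega(\pi(r(t))),v\rangle$. □

The next proposition uses the translation argument behind fuzzy Fermat rules; compare [20].

**Proposition 7.** *Let $\bar x$ be a local efficient solution for a composite $F$, put $f:=T(\bar x)+g$, and let $\gamma,r>0$. There are $x_1\in S$ with $\|x_1-\bar x\|<r$ and $y_1\in Y$ with $\rho(y_1)>0$ such that $x_1$ is a local minimizer on $S$ of*
$$x\mapsto\rho\big(y_1+f(x)-f(x_1)\big)+\gamma\|x-x_1\|.$$

*Proof.* Let $V:=\bar x+r\mathbb B_X$. Decrease $r$ so that $\bar x$ is efficient on $S\cap V$ and $F(\bar x,\cdot)-f$ is $\gamma/2$-Lipschitz on $V$. Take $c\in C$ with $0<\|c\|<\gamma r/2$. The function $\varphi:=\rho(F(\bar x,\cdot)+c)$ is positive on $S\cap V$, and $\varphi(\bar x)\le\|c\|$.

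By Proposition 3, some $x_1$ with $\|x_1-\bar x\|<r$ minimizes $\varphi+\frac\gamma2\|\cdot-x_1\|$ on $S\cap V$. Put $y_1:=F(\bar x,x_1)+c$. On $V$, the numbers $\varphi(x)$ and $\rho(y_1+f(x)-f(x_1))$ differ by at most $\frac\gamma2\|x-x_1\|$, which gives the assertion. □

Proposition 4 is not available when $X^*$ is nonseparable. In its place we regularize $\rho$ by a sum of squares, a device from renorming theory [21]. Below, $|\mu|$ is the variation of a measure $\mu$.

**Proposition 8.** *Let $E_n:\mathcal C(D)\to Y$, $n\in\mathbb N$, be operators of norm at most one, and let $\tau>0$. There are a 1-Lipschitz function $\Phi:Y\to\mathbb R$ and a map $\xi:Y\to\Delta$ such that, for all $y,y'\in Y$,*

$$\rho(y)-\tau\le\Phi(y)\le\langle\xi(y),y\rangle\le\rho(y),\qquad \Phi(y)-\Phi(y')\le\langle\xi(y),y-y'\rangle,\tag{4}$$

*and $y\mapsto|E_n^*\xi(y)|(U)$ is continuous for every $n$ and every clopen $U\subset D$.*

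*Proof.* Enumerate the countably many seminorms $y^*\mapsto|E_n^*y^*|(U)$ as $(s_j)_{j\ge1}$. They are $w^*$-lower semicontinuous and at most one on $\Delta$. Define
$$\Psi:=\tau\sum_j2^{-j}s_j^2,\qquad\Phi(y):=\max_{y^*\in\Delta}\big(\langle y^*,y\rangle-\Psi(y^*)\big),$$
and let $\xi(y)$ be a maximizer. Then $\Phi$ is 1-Lipschitz, and (4) follows from the definition and $0\le\Psi\le\tau$.

Write $\xi=\xi(y)$, $\xi'=\xi(y')$, and $\Sigma:=\tau\sum_j2^{-j}(s_j(\xi)-s_j(\xi'))^2$. The triangle inequality gives
$$\Psi\big(\tfrac{\xi+\xi'}2\big)\le\tfrac12\Psi(\xi)+\tfrac12\Psi(\xi')-\tfrac14\Sigma.$$
Moreover, $\langle\xi',y\rangle-\Psi(\xi')\ge\Phi(y)-2\|y-y'\|$. Testing $\Phi(y)$ with $(\xi+\xi')/2$ now yields $\Sigma\le4\|y-y'\|$. Hence each $s_j\circ\xi$ is continuous. □

A standard category argument reduces genericity to a statement about one solution.

**Proposition 9.** *Suppose that, for every $P$, every local efficient solution $\bar x$ for $F^P$, and every $\varepsilon>0$, some $F^{P'}$ with $\|P'-P\|<\varepsilon$ has a local sharp efficient solution within $\varepsilon$ of $\bar x$. Then (VEP) is generically sharp.*

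*Proof.* Let $(V_j)$ be a countable base of open sets of $X$. Let $O_j$ consist of those $P$ for which $F^P$ has a local sharp efficient solution in $V_j$. It is open because $\rho$ is 1-Lipschitz. Thus the complement of $\bigcup_j\operatorname{bd}O_j$ is a dense $G_\delta$ set. If $P$ lies in this set and $V_j$ contains a local efficient solution for $F^P$, then $P\in\operatorname{cl}O_j$ by assumption, and so $P\in O_j$. □

## 3. Genericity Conditions

We first isolate a condition which says that $Y$ has room for a copy of $X$ that a given convex map cannot cancel.

**Definition 10.** The triple $(X,Y,C)$ satisfies *condition* (R) with constant $\kappa\in(0,1]$ if there are operators $E_n:\mathcal C(D)\to Y$ of norm at most one with the following property. For every locally Lipschitz $C$-convex map $h:X\to Y$ with $h(0)=0$ and every $\delta>0$, there is $n$ such that each nonempty clopen $U\subset D$ admits $z^*\in X^*$ and $J\in\mathcal J(X,U)$ with

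$$\rho\big(h(u)+E_nJv\big)\ge\langle z^*,u\rangle-\delta\|u\|+\kappa\|v\|\quad\forall u,v\in X.\tag{5}$$

**Theorem 11** (sharpening principle). *Suppose that (R) holds and $F$ is composite.*

(i) *Let $\bar x$ be a local efficient solution, and let $M\ge1$ be a Lipschitz constant of $f:=T(\bar x)+g$ near $\bar x$. For all $\varepsilon\in(0,1]$ and $r>0$, there is $P$ with $\|P\|<\varepsilon$ such that $F^P$ has a local sharp efficient solution $\hat x$ with $\|\hat x-\bar x\|<r$ and modulus*
$$\delta:=\frac{\kappa^2\varepsilon^2}{256M}.\tag{6}$$

(ii) *(VEP) is generically sharp. In particular, (R) implies (GS).*

*Proof.* Every $F^P$ is composite, so (ii) follows from (i) and Proposition 9. We prove (i) in three steps.

*Step 1: the perturbation.* Suppose that $h,n,U,z^*,J$ are as in (5), that $\|h(u)\|\le M\|u\|$ near $0$, and that $k\in Y$ is a unit vector. Put
$$s:=\frac{\kappa\varepsilon}{8M},\qquad P:=\frac\varepsilon2E_nJ-s\,k\otimes z^*.$$
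Taking $v=0$ in (5) gives $\|z^*\|\le M+\delta\le2M$. Hence $s\|z^*\|\le\kappa\varepsilon/4$ and $\|P\|<\varepsilon$. We claim that

$$\rho(h(u)+Pu)\ge4\delta\|u\|\tag{7}$$

for every $u$ for which there is $\zeta\in\Delta$ with

$$\langle\zeta,h(u)\rangle\ge-\delta\|u\|,\qquad\langle\zeta,k\rangle\ge1-\delta,\qquad|E_n^*\zeta|(U)\le\delta.\tag{8}$$

The last inequality in (8) gives $|\langle\zeta,E_nJu\rangle|\le\delta\|u\|$. Testing (3) with $\zeta$, we obtain
$$\rho(h(u)+Pu)\ge-s\langle z^*,u\rangle-2\delta\|u\|.$$
On the other hand, (5) with $v=\varepsilon u/2$ and the Lipschitz property of $\rho$ give
$$\rho(h(u)+Pu)\ge\langle z^*,u\rangle+(\kappa\varepsilon/4-\delta)\|u\|.$$
Add $s$ times the second inequality to the first. Since $s\kappa\varepsilon/4=8\delta$, we get $(1+s)\rho(h(u)+Pu)\ge5\delta\|u\|$. As $s\le1/8$, this proves (7).

*Step 2: the point.* Decrease $r$ so that $f$ is $M$-Lipschitz on the open ball $W$ of radius $r$ about $\bar x$, and $\|T(x)-T(\bar x)\|\le\delta$ on $S\cap W$. Apply Proposition 7 with $\gamma=\delta/2$, and set $H:=y_1+f-f(x_1)$. There is a closed ball $V\subset W$ about $x_1$ such that $x_1$ minimizes $\rho\circ H+\frac\delta2\|\cdot-x_1\|$ on $S\cap V$. Choose $c\in C$ with $\rho(y_1)>(1-\delta)\|y_1+c\|$, and put $k:=(y_1+c)/\|y_1+c\|$.

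For $\tau>0$, take $\Phi$ and $\xi$ from Proposition 8, and write $\xi_x:=\xi(H(x))$. By (4), $x_1$ minimizes $\Phi\circ H+\frac\delta2\|\cdot-x_1\|$ on $S\cap V$ up to an error $\tau$. Proposition 3 with $\gamma=\delta/2$ and (4) give $\hat x\in S\cap V$ with $\|\hat x-x_1\|\le2\tau/\delta$ and

$$\langle\xi_x,f(x)-f(\hat x)\rangle\ge\Phi(H(x))-\Phi(H(\hat x))\ge-\delta\|x-\hat x\|\quad\forall x\in S\cap V.\tag{9}$$

It also follows from (4) that
$$\langle\xi_x,y_1+c\rangle\ge\langle\xi_x,y_1\rangle\ge\rho(y_1)-\tau-2\|H(x)-y_1\|.$$
Since $\|H(\hat x)-y_1\|\le2M\tau/\delta$, we can fix $\tau$ so small that $\hat x\in\operatorname{int}V$ and $\langle\xi_x,k\rangle\ge1-\delta$ for all $x$ near $\hat x$.

*Step 3: sharpness.* Apply (R) to $h(u):=f(\hat x+u)-f(\hat x)$ and $\delta$ to obtain $n$. By splitting $D$ into many clopen pieces, we find a nonempty clopen $U$ with $|E_n^*\xi_{\hat x}|(U)<\delta$. By Proposition 8, this inequality persists for $\xi_x$ with $x$ near $\hat x$. Take $z^*$ and $J$ for this $U$, and define $P$ as in Step 1.

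For all $x\in S$ near $\hat x$, (8) holds with $u=x-\hat x$ and $\zeta=\xi_x$. Moreover, for $x$ near $\hat x$,
$$\|F(\hat x,x)-h(x-\hat x)\|=\|G(\hat x,x)-T(\bar x)(x-\hat x)\|\le2\delta\|x-\hat x\|.$$
Together with (7), this gives $\rho(F^P(\hat x,x))\ge2\delta\|x-\hat x\|$ for all $x\in S$ near $\hat x$. □

*Remark 12.* The order $\varepsilon^2$ in (6) cannot be improved. Let $S=X$ be the Euclidean plane and $Y=\mathbb R\oplus_\infty\mathcal C[0,1]$ with its usual cone; (R) holds by Lemma 13 below. The origin is efficient for the objective $x\mapsto(\|x\|^2,x_1\mathbf 1)$. Let $\|P\|<\varepsilon\le1/2$ and $\|\hat x\|<\varepsilon/2$, and apply the derivative of the perturbed objective at $\hat x$ to $u_\pm=(-2\varepsilon,\pm1)$. Both images have nonpositive second component, and their first components add up to at most $8\varepsilon^2$. Any modulus at $\hat x$ is therefore at most $4\varepsilon^2$.

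The next two lemmas verify (R). The splitting argument in the first is of the kind used for narrow operators [22].

**Lemma 13.** *If $X$ contains no copy of $\ell_1$, $Y$ contains a copy of $\mathcal C[0,1]$, and $C$ is normal, then (R) holds.*

*Proof.* We first construct an operator $E:\mathcal C(D)\to Y$ with

$$\rho(E\varphi)\ge\|\varphi\|\quad\forall\varphi\in\mathcal C(D).\tag{10}$$

Let $I:\mathcal C(D)\to Y$ be an isomorphic embedding. Since $I^*$ is onto and $C$ is normal, each Dirac measure $e_t$ lies in $I^*(C^+)-I^*(C^+)$. Hence some $\mu_t\in I^*(\Delta)$ has an atom at $t$. There are then a clopen set $U_0\ni t$ and a rational number $\alpha\neq0$ with $\|\mu_t|_{U_0}-\alpha e_t\|\le|\alpha|/2$.

There are only countably many pairs $(U_0,\alpha)$, so one pair serves an uncountable set of points $t$. Let $K_0\subset U_0$ be the closure of this set. For $\psi\in\mathcal C(D)$ vanishing outside $U_0$, (3) and continuity give
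$$\rho(\alpha^{-1}I\psi)\ge\max_{K_0}\psi-\tfrac12\|\psi\|.$$
Proposition 6 provides $J_0\in\mathcal J(\mathcal C(D),U_0)$ with $\max_{K_0}J_0\varphi=\|\varphi\|$ for all $\varphi$. Thus $E:=2\alpha^{-1}IJ_0$ satisfies (10). Put $\kappa:=1/\|E\|$ and $E_n:=\kappa E$ for all $n$.

Now fix $h$, $\delta$, and $U$. The function $q(u,\varphi):=\rho(h(u)+E\varphi)$ is continuous and convex, and $q(0,\varphi)\ge\varphi(t)$ for each $t\in D$. By the Hahn–Banach theorem, there is $a(t)\in X^*$ with

$$q(u,\varphi)\ge\langle a(t),u\rangle+\varphi(t)\quad\forall u\in X,\ \varphi\in\mathcal C(D).\tag{11}$$

All pairs $(t,a(t))$ satisfying (11) form a compact metrizable subset of $D\times(X^*,w^*)$. By the Kuratowski–Ryll-Nardzewski theorem [19], we may take the map $a$ to be bounded and $w^*$-Borel.

Let $\lambda$ be a nonatomic Borel probability measure on $U$. For a Borel set $K\subset U$ of positive measure, let $m(K)\in X^*$ be the $w^*$-average of $a$ over $K$. We claim that $K$ contains two disjoint compact sets of positive measure whose averages are arbitrarily close to $m(K)$ in norm.

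By Proposition 5(i) and dominated convergence, the set $\{\langle a(\cdot),u\rangle:u\in\mathbb B_X\}$ is relatively compact in $L^1(\lambda)$. Take a finite $\gamma$-net of it. Lyapunov's convexity theorem splits $K$ into two sets of equal measure, on each of which every member of the net has the same mean as on $K$. The averages of $a$ over these sets lie within $3\gamma/\lambda(K)$ of $m(K)$. Inner regularity of $\lambda$ and boundedness of $a$ now prove the claim.

Put $z^*:=m(U)$ and $K_\emptyset:=U$. Using the claim repeatedly, we obtain compact sets $K_\sigma$ of positive measure, indexed by finite binary words, such that $K_{\sigma0}$ and $K_{\sigma1}$ are disjoint subsets of $K_\sigma$ and $\|m(K_\sigma)-z^*\|<\delta$. The set $\bigcap_j\bigcup_{|\sigma|=j}K_\sigma$ maps continuously onto $\{0,1\}^{\mathbb N}$, the fibre over $\beta$ being $\bigcap_jK_{\beta|j}$. Let $J\in\mathcal J(X,U)$ be the corresponding operator from Proposition 6.

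Given $v$, choose $\beta$ such that $Jv=\|v\|$ on the fibre over $\beta$. Averaging (11) over $K_{\beta|j}$ gives
$$q(u,Jv)\ge\langle z^*,u\rangle-\delta\|u\|+\min_{K_{\beta|j}}Jv.$$
By compactness, the minimum tends to $\|v\|$ as $j\to\infty$. Replacing $v$ by $\kappa v$, we obtain (5). □

**Lemma 14.** *If $X$ contains no complemented copy of $\ell_1$, then (R) holds with $\kappa=1$ for $Y=\ell_1(\mathcal C[0,1])$ ordered pointwise.*

*Proof.* Let $E_n$ extend a function from $D$ to $[0,1]$ by linear interpolation and place it in the $n$th coordinate. Given $h=(h_n)$ and $t\in D$, let $a_n(t)$ be a subgradient at $0$ of the continuous convex function $u\mapsto h_n(u)(t)$. For every sequence $(t_n)$ in $D$,
$$\sum_n|\langle a_n(t_n),u\rangle|\le\|h(u)\|+\|h(-u)\|<\infty.$$
By Proposition 5(iii), $\|a_n(t_n)\|\to0$. Since $(t_n)$ is arbitrary, some $n$ satisfies $\sup_t\|a_n(t)\|\le\delta$.

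Given $U$, take $J$ from Proposition 6 with $K=U$. Given $v$, choose $t$ with $Jv(t)=\|v\|$. Then
$$\rho(h(u)+E_nJv)\ge h_n(u)(t)+Jv(t)\ge-\delta\|u\|+\|v\|,$$
which is (5) with $z^*=0$. □

The obstruction to (GS) already appears for linear objectives on a compact convex set.

**Lemma 15.** *There is a compact convex set $S_0\subset X$ on which every objective $B\in\mathbb L(X,Y)$ has an efficient solution, and has a local sharp efficient solution only if $B$ is an isomorphic embedding. If $Y\oplus\mathbb R$ is a quotient of $X$, then a nonempty open set of operators $B$ have no local sharp efficient solution on $S_0$, and (GS) fails.*

*Proof.* Take a compact operator $R:\ell_2\to X$ with dense range, and put $S_0:=R(\mathbb B_{\ell_2})$. Any minimizer of $y_0^*\circ B$ on $S_0$ is efficient.

Let $Rv$, with $\|v\|\le1$, be locally sharp with modulus $\eta$. If $\langle w,v\rangle<0$, or if $v=0$ and $w$ is arbitrary, then $v+tw\in\mathbb B_{\ell_2}$ for small $t>0$. Hence $\|BRw\|\ge\rho(BRw)\ge\eta\|Rw\|$. By symmetry and density, $\|Bu\|\ge\eta\|u\|$ for all $u\in X$.

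Finally, let $(A,x^*):X\to Y\oplus\mathbb R$ be onto. Then $(B,x^*)$ is onto for all $B$ near $A$, so no such $B$ is injective. □

We can now classify the decision spaces.

**Theorem 16.** *Let $X$ be a nonzero separable Banach space.*

(i) *The following assertions are equivalent:*

- (a) *$X$ contains no copy of $\ell_1$;*
- (b) *(GS) holds for every separable $Y$ containing a copy of $\mathcal C[0,1]$ and every normal ordering cone;*
- (c) *(GS) holds for $Y=\mathcal C[0,1]$ with some ordering cone.*

(ii) *The following assertions are equivalent:*

- (a) *$X$ contains no complemented copy of $\ell_1$;*
- (b) *(GS) holds for $Y=\ell_1(\mathcal C[0,1])$ ordered pointwise;*
- (c) *(GS) holds for some separable $Y$ with some ordering cone.*

*Proof.* In both parts, (a) implies (b) by Theorem 11 and Lemma 13 or 14, and (b) clearly implies (c).

If $X$ contains a copy of $\ell_1$, then $\mathcal C[0,1]$ is a quotient of $X$ by Proposition 5(ii). Restricting functions to $[0,\frac12]\cup\{1\}$ shows that $\mathcal C[0,1]\oplus\mathbb R$ is a quotient as well. If the copy is complemented, then every separable Banach space, being a quotient of $\ell_1$, is a quotient of $X$. Thus (c) implies (a) in both parts, by Lemma 15. □

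*Remark 17.* The first class in the Introduction contains $c_0$, all separable reflexive spaces, and the James tree space, whose dual is nonseparable. The second contains $\mathcal C[0,1]$, and the third contains $\ell_1$ and $L^1[0,1]$.

The assumption on $Y$ in (i)(b) is necessary. If (GS) holds for every separable reflexive $X$, then all these spaces embed in $Y$ by Lemma 15. Hence $Y$ contains a copy of $\mathcal C[0,1]$ by Bourgain's theorem [23].

For a fixed $X$, a smaller criterion space may suffice. Call an operator $A$ with values in $Y$ *solid* if $A^*(\Delta)$ has nonempty interior.

**Theorem 18.** *Let $X^*$ be separable. Then $(X,Y,C)$ has (GS) if and only if the solid operators are dense in $\mathbb L(X\oplus\mathbb R,Y)$.*

*Proof.* Write $(B,k)$ for the operator $(u,t)\mapsto Bu+tk$. It is solid exactly when the convex set
$$Q(B,k):=\{(B^*y^*,\langle y^*,k\rangle):y^*\in\Delta\}$$
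has nonempty interior.

*Sufficiency.* Let $\bar x$ be a local efficient solution for a smooth $F$, put $A:=T(\bar x)$, and let $\delta>0$. Propositions 7 and 4 and the convex sum and chain rules give $\hat x\in S$, $x^*\in\widehat N(S,\hat x)$, and a subgradient $\zeta$ of $\rho$ at a point outside $-C$, such that
$$\|\hat x-\bar x\|<\delta,\qquad\|T(\hat x)-A\|<\delta,\qquad\|A^*\zeta+x^*\|<2\delta.$$
Such a subgradient lies in $\Delta$ and has norm one. Hence there is a solid $(B,k)$ with $\|B-A\|<\delta$, $\|k\|<2$, and $\langle\zeta,k\rangle>1$. The interior of $Q(B,k)$ is dense in $Q(B,k)$, so it contains a point $(w^*,\alpha)$ with $\alpha>1$ and $\|w^*+x^*\|<3\delta$. Put
$$B':=B-\alpha^{-1}k\otimes(w^*+x^*).$$
For some $\eta>0$ and every $v^*\in\eta\mathbb B_{X^*}$, there is $y^*\in\Delta$ with $B^*y^*=w^*+v^*$ and $\langle y^*,k\rangle=\alpha$. Then $B'^*y^*=v^*-x^*$, and therefore
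$$\rho(B'u)\ge\eta\|u\|-\langle x^*,u\rangle\quad\forall u\in X.$$
With $P:=B'-T(\hat x)$, we have $\|P\|<8\delta$ and $F^P(\hat x,x)=B'(x-\hat x)+o(\|x-\hat x\|)$. Since $x^*\in\widehat N(S,\hat x)$, the point $\hat x$ is locally sharp for $F^P$. As $F$ was an arbitrary smooth bifunction, Proposition 9 gives (GS).

*Necessity.* It suffices to approximate a pair $(A,k)$ with $\langle y_0^*,k\rangle\ne0$. Let $\theta:X\to X^*$ be a homeomorphism, and consider (VVI) on $S=X$ with $T(x):=A+k\otimes\theta(x)$. For every $P$, some $x$ satisfies $(T(x)+P)^*y_0^*=0$, and this $x$ is efficient. By (GS), there are arbitrarily small $P$ for which some operator $B=A+P+k\otimes x^*$ satisfies $\rho(Bu)\ge\eta\|u\|$ on $X$ with $\eta>0$.

By separation, $\eta\mathbb B_{X^*}\subset B^*(\Delta)$. Also, $BX$ misses $-C\setminus\{0\}$, so it is a proper subspace. Choose $k'\notin BX$ arbitrarily close to $k$.

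The vectors $k'$ and $-k'$ cannot both lie in $\operatorname{cl}(BX+C)$. Indeed, suppose that $Bu_i+c_i\to k'$ and $Bu_j'+c_j'\to-k'$ with $c_i,c_j'\in C$. Then
$$\eta\|u_i+u_j'\|\le\|B(u_i+u_j')+c_i+c_j'\|\to0\quad(i,j\to\infty).$$
Thus $u_i\to u$ and $u'_j\to-u$ for some $u$, and $k'-Bu\in C\cap(-C)=\{0\}$, a contradiction.

Separation now gives $y^*\in\Delta$ with $B^*y^*=0$ and $\beta:=\langle y^*,k'\rangle\ne0$. So $Q(B,k')$ contains the segment from $(0,0)$ to $(0,\beta)$. Over each $w^*\in\eta\mathbb B_{X^*}$, it also contains a point $(w^*,b)$ with $|b|\le\|k'\|$. By convexity, $(0,\beta/2)$ is an interior point, and $(B,k')$ is solid. Composing with an automorphism of $X\oplus\mathbb R$, we see that $(B-k'\otimes x^*,k')$ is solid. This pair tends to $(A+P,k)$ as $k'\to k$. □

**Corollary 19.** (i) *If $X$ and $Y$ are finite-dimensional, (GS) holds if and only if $\dim Y>\dim X$.*

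(ii) *If $X=\ell_2$ and $Y=L^p[0,1]$, $1\le p<\infty$, with its usual cone, (GS) holds if and only if $p\ne2$.*

*Proof.* (i) Here $\Delta$ has nonempty interior, so an operator is solid exactly when it is injective.

(ii) For $p=2$, apply Lemma 15. Let $p\ne2$, with conjugate exponent $q$. Since $\ell_2\oplus\mathbb R$ is isomorphic to $\ell_2$, it suffices to approximate an operator $A:\ell_2\to L^p$ by solid ones. Fix $\delta>0$. We first find an interval $\Omega$ and independent symmetric signs $(r_n)$ on $\Omega$, extended by zero, such that

$$\|A^*w\|\le\delta\|w\|_q\tag{12}$$

whenever $w$ is supported in $\Omega$, has mean zero, and is a function of finitely many $r_n$. The argument is again standard for narrow operators [22].

If $p<2$, divide $[0,1]$ into $N$ intervals. For unit vectors $w_i\in L^q$ supported on them, averaging over signs gives $\sum_i\|A^*w_i\|^2\le\|A\|^2N^{2/q}$. For large $N$, one of the intervals $\Omega$ therefore satisfies (12) on all of $L^q(\Omega)$.

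If $p>2$, take $\Omega=[0,1]$. Divide any set of positive measure into $N$ parts of equal measure, and let $w_i$ be a mean-zero sign on the $i$th part. Some choice of signs gives $\|A^*\sum_i\pm w_i\|^2\le\|A\|^2N^{1-2/q}$, which tends to zero. We can thus construct a system $(\chi_j)_{j\ge1}$, distributed like the mean-zero Haar functions, with $\|A^*\chi_j\|\le2^{-j}\delta\|\chi_j\|_q$. For a finite sum $w=\sum b_j\chi_j$, orthogonality and Hölder's inequality give $|b_j|\|\chi_j\|_q\le\|w\|_q$. So (12) holds when $r_n$ is the sum of the $n$th generation of this system.

Put $Jv:=|\Omega|^{-1/p}\sum_nv_nr_n$ and $z^*:=|\Omega|^{-1/q}A^*1_\Omega$. By Khintchine's inequalities, $\|J\|$ is bounded in terms of $p$ alone, and the mean of $|\sum_nv_nr_n|$ over $\Omega$ is at least $\|v\|/2$. For finitely supported $v$, test (3) with $\frac12|\Omega|^{-1/q}(1_\Omega+\operatorname{sgn}Jv)\in\Delta$. By (12),
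$$2\rho\big((A+4\delta J)v\big)\ge\langle z^*,v\rangle-\delta\|v\|+2\delta\|v\|.$$
This extends to all $v$ by continuity. Hence $(A+4\delta J)^*(\Delta)$ contains the ball of radius $\delta/2$ about $z^*/2$, and $A+4\delta J$ is solid. □

## 4. Applications

We begin with (VOP). Part (i) of the next theorem is a counterpart of Stegall's principle. Its solution is global and sharp, and it applies, for example, to every nonempty closed bounded subset of $c_0$.

**Theorem 20.** *Let $(X,Y,C)$ satisfy the assumptions of Lemma 13 or Lemma 14. Let $S$ be nonempty, closed, and bounded, and let $f:X\to Y$ be $C$-convex and Lipschitz on bounded sets.*

(i) *The operators $P$ for which $f+P$ has a sharp efficient solution on $S$ form a dense open subset of $\mathbb L(X,Y)$.*

(ii) *If $S$ is convex, then, for a dense $G_\delta$ set of $P$, the sharp efficient solutions for $f+P$ are norm dense in the efficient solutions. Each of them minimizes $y^*\circ(f+P)$ on $S$ for some strictly positive $y^*$.*

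*In contrast, if $X$ contains a copy of $\ell_1$ and $Y=\mathcal C[0,1]$, then both assertions fail for $f=0$ and some compact convex $S$.*

*Proof.* (i) The set is open because $\rho$ is 1-Lipschitz. Since $f$ may be replaced by any $f+P_0$, it suffices to find arbitrarily small $P$ in it.

Let $M\ge1$ be a Lipschitz constant of $f$ on $S+\mathbb B_X$, let $\varepsilon\in(0,1]$, and define $\delta$ by (6). Choose $\zeta\in\Delta$ of norm one and a unit vector $k$ with $\langle\zeta,k\rangle\ge1-\delta$. Proposition 3 gives $\hat x\in S$ with
$$\langle\zeta,f(x)-f(\hat x)\rangle\ge-\delta\|x-\hat x\|\quad\forall x\in S.$$
Apply (R) to $h:=f(\hat x+\cdot)-f(\hat x)$, choosing $U$ with $|E_n^*\zeta|(U)\le\delta$. Then (8) holds for every $u\in S-\hat x$. By Step 1 in the proof of Theorem 11, $\hat x$ is a sharp efficient solution for some $f+P$ with $\|P\|<\varepsilon$.

(ii) Write $\tilde f:=f+P$. The function $\rho(\tilde f-\tilde f(\hat x))$ is convex, so a local sharp efficient solution $\hat x$ is a global one. Density therefore follows from Theorem 11(ii).

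For such an $\hat x$, sharpness and the Lipschitz property give $N>0$ with $\|\tilde f(x)-\tilde f(\hat x)\|\le N\rho(\tilde f(x)-\tilde f(\hat x))$ on $S$. Hence
$$\max_{y^*\in y_0^*+N\Delta}\langle y^*,\tilde f(x)-\tilde f(\hat x)\rangle\ge0\quad\forall x\in S.$$
By the minimax theorem, a single $y^*\in y_0^*+N\Delta$ serves all $x\in S$, and it is strictly positive.

The last assertion follows from Lemma 15 and the proof of Theorem 16. □

For (VVI), the strong Fermat rule of [1] holds generically on a dense set of solutions. No interiority or normal compactness assumption on $C$ is involved.

**Theorem 21.** *Suppose that $(X,Y,C)$ has (GS), $S$ is closed, and $T:X\to\mathbb L(X,Y)$ is continuous. For a dense $G_\delta$ set of $P$, every local efficient solution of (VVI) for $T+P$ is a norm limit of local sharp efficient solutions $\hat x$ satisfying*

$$(T(\hat x)+P)^*(C^+)+N_c(S,\hat x)=X^*.\tag{13}$$

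*At each such $\hat x$, there is a strictly positive $y^*$ with $0\in(T(\hat x)+P)^*y^*+N_c(S,\hat x)$.*

*Proof.* Density is property (GS). By [1, Theorem 14(i)], the origin is interior to $(T(\hat x)+P)^*(\Delta)+N_c(S,\hat x)$ at every local sharp efficient solution. The left side of (13) is a cone containing this set, so (13) holds. In particular,
$$-(T(\hat x)+P)^*y_0^*\in(T(\hat x)+P)^*y_1^*+N_c(S,\hat x)$$
for some $y_1^*\in C^+$. Take $y^*:=y_0^*+y_1^*$. □
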